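# Sparsity of the source estimate in the Schrödinger bridge problem with incomplete information, with application to refined water network models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger bridge with partially observed marginals estimates an unknown initial distribution from sensor readings. We ask how many states this estimate occupies. Although its objective is an entropy, we prove that very little noise is enough to force exact zeros. For every Markov prior and sensor placement, the expected number of independent sources it reports is at most a numerical rank associated with the observability matrix, plus two. The proof rests on an identity that reads the number of sources from the Hessian of the optimal cost. For a water network whose pipes are divided into $n$ segments, it follows that only $O(\sqrt{n\log n})$ segments are declared contaminated, however widely the contaminant is spread. For a single pipe we prove a matching lower bound and give an explicit smoothing of the estimate that recovers the local averages of the true source.

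## I. Introduction

A Schrödinger bridge is the evolution of a population that agrees with given observations and is closest in relative entropy to a prior Markov model [1]. Mascherpa, Haasler, Ahlgren and Karlsson [2] used it to track pollution in a water network from a few sensors. Mascherpa, Molnö, Kallesøe and Karlsson [3] made the initial distribution unknown as well, so that the bridge also estimates the source. They showed that this estimate is unique when the prior dynamics is observable.

In one experiment of [3], a pipe was contaminated uniformly, but the estimate concentrated the contaminant in its central segments. The authors report such localization in both of their experiments, and suggest that a finer discretization might reduce it. This raises a question that observability does not answer: *how many states does the bridge declare contaminated, and how does this number behave under refinement?*

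Related questions have been studied for mixture likelihoods, to which the bridge reduces when no particle can be measured twice. Lindsay [4] bounded the support of a maximizer by the number of observations. Pouchol and Verdier [5] explained spiky reconstructions in emission tomography by duality. For Gaussian mixtures, Polyanskiy and Wu [6] proved a bound quadratic in the range of the data, and Han, Shen and Wu [7] treated all dimensions.

The work closest to ours is that of Jiang [8], who proves an effective-dimension principle for positive kernel mixtures with random Gamma weights. The idea that a small perturbation turns approximate low dimension into exact sparsity already appears there. In the bridge problem, however, a particle can stay at a sensor, return to it, or pass several sensors. The cost then couples the readings and is not a mixture likelihood, and its curvature can be arbitrarily close to degenerate.

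In this work we give an argument that needs neither positivity nor conditioning of the prior. The contributions are the following.

1. We express the number of independent sources through the Hessian of the optimal cost (Theorem 1). We then bound its expectation by a numerical rank, with leading constant one, for every prior and sensor placement (Theorem 2).
2. We show that in water networks, with cycles and time-varying flows allowed, the fraction of segments declared contaminated tends to zero under refinement (Theorem 3).
3. For one pipe with noise level $\sigma$, we show that the expected number of contaminated segments has exact order $\sqrt{n\log(n/\sigma)}$, from constant down to exponentially small noise. We also show how to recover local averages of the source (Theorem 4).

Section II recalls the model. Section III treats duality and the counting identity, and Section IV proves the general bound. Section V applies it to water networks, Section VI studies a single pipe, and Section VII concludes.

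## II. Background

### A. Notation

The operations $\odot$, $\exp$ and $\log$, and all inequalities between vectors or matrices, act entrywise. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_B$ for the indicator of a set $B$, and $\mathbf 1_e=\mathbf 1_{\{e\}}$. The Kullback–Leibler divergence is
$$\mathcal D(p|q)=\sum_i\big(p_i\log(p_i/q_i)-p_i+q_i\big).$$
Cubes are closed and parallel to the axes. Constants implied by $\lesssim$ and $\asymp$ are absolute unless stated otherwise.

### B. The bridge with incomplete information

Let $A_0,\dots,A_{T-1}$ be row-stochastic $n\times n$ matrices, with $T\ge1$. Let $C$ select a set $\pi$ of $k\ge1$ observed states. Given data $\rho_0,\dots,\rho_T$, the problem of [3] is
$$
\begin{aligned}
\min_{M_t\ge0,\ \mu_t}\quad&\mathcal J(M)=\sum_{t=0}^{T-1}\mathcal D\big(M_t\,|\,\operatorname{diag}(\mu_t)A_t\big)\\
\text{subject to}\quad&M_t\mathbf 1=\mu_t,\quad M_t^\top\mathbf 1=\mu_{t+1}\quad(0\le t<T),\\
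&C\mu_t=\rho_t\quad(0\le t\le T).
\end{aligned}\tag{1}
$$
An *estimate* is the initial marginal $\mu_0$ of an optimal solution.

A *reading* is a pair $e=(t,i)$ with $i\in\pi$. There are $m=k(T+1)$ readings, and we regard the data as a vector $\rho\in\mathbb R^m$. A path *visits* $(t,i)$ if it is in state $i$ at time $t$. The entry $\mathcal O_{ei}$ of the observability matrix is the prior probability that a path started in $i$ visits $e$.

Let $\mathcal R$ be the convex cone of data for which (1) has finite value, and let $\Omega$ be its interior. Fix $\alpha\ge1$ such that every positive entry of every $A_t$ is at least $\exp(-\alpha)$. Since (1) is homogeneous, the restriction $\rho\le\mathbf 1$ used below is a choice of units.

## III. Problem Formulation and Properties

We describe the prior through its successive visits to readings.

- $H_{ei}$ is the probability that $e$ is the first reading visited by a path started in $i$.
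- $N_{ef}$ is the probability that a path at $e$ visits $f$ as its next reading.
- $\zeta=\mathbf 1-N\mathbf 1$ collects the probabilities of no further visit.

The matrix $N$ is nilpotent, and $\mathcal O=(I-N^\top)^{-1}H$.

A state $i$ is *visible* if its detection probability $d_i=\sum_eH_{ei}$ is positive. The data say nothing about the other states. Our object of study is
$$Z(\rho)=\text{the largest number of visible states in the support of an estimate}.$$
Let $\bar H$ consist of the visible columns of $H$, each divided by its sum $d_i$. Put $a_e=\max_i\bar H_{ei}$.

**Definition 1.** The *numerical rank* $r(\varepsilon)$ is the least rank of a matrix $H'$ with $|H'_{ei}-\bar H_{ei}|\le\varepsilon a_e$ for all $e,i$.

Thus $r(0)=\operatorname{rank}\mathcal O$. No smaller bound on $Z$ can hold for all data.

**Example 1 (Exact data).** If $\rho=\mathcal O\mu^\circ$ with $\mu^\circ>0$, the prior evolution of $\mu^\circ$ has cost zero. Hence $Z(\rho)$ equals the number of visible states.

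We will show that such data are exceptional when the numerical rank is small.

### A. Duality

We use the dual of [3, Theorem 1] in different variables, and derive it directly because we do not impose the regularity assumption made there. First-arrival laws have also been used for bridges with absorbing states [9].

For $b\in\mathbb R^m$, set
$$w=\exp(b),\qquad z=\zeta+Nw,\qquad\lambda=b-\log z,\qquad F_{ef}=N_{ef}w_f/z_e .$$
Each $\lambda_e$ is concave in $b$, and $\partial\lambda/\partial b=I-F$. The map $b\mapsto\lambda$ is a diffeomorphism of $\mathbb R^m$, since it can be inverted backward in time.

Let $v_t(i)$ be the prior expectation, starting from state $i$ at time $t$, of $w$ at the first reading visited at a time $\ge t$. The value $1$ is used if there is no such reading. Then $v_0=\mathbf 1+H^\top(w-\mathbf 1)$. Define the stochastic matrices
$$\mathcal A_t=\operatorname{diag}(A_tv_{t+1})^{-1}A_t\operatorname{diag}(v_{t+1}).$$
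The ratio $v_t(i)/(A_tv_{t+1})_i$ equals $\exp(\lambda_{(t,i)})$ if $i\in\pi$ and equals $1$ otherwise. The same holds for $v_T(i)$ at $t=T$. Telescoping therefore gives, for every feasible $M$ of finite cost,
$$\mathcal J(M)=\sum_t\mathcal D\big(M_t\,|\,\operatorname{diag}(\mu_t)\mathcal A_t\big)+\rho^\top\lambda-\mu_0^\top\log v_0 .\tag{2}$$

The condition $v_0\le\mathbf 1$ is equivalent to $\bar H^\top w\le\mathbf 1$. We will need to vary this constraint. For any matrix $X\ge\bar H$, define
$$V_X(\rho)=\sup\{\rho^\top\lambda(b):\ X^\top\exp(b)\le\mathbf 1\},\qquad V=V_{\bar H}.\tag{3}$$
These functions are convex, and (2) gives $V_X\le V\le\mathcal J(M)$. Moreover,
$$0\le V\le m^2\alpha\quad\text{on }\mathcal R\cap[0,1]^m.\tag{4}$$
For the lower bound, take $b=0$. For the upper bound, decompose a feasible $M$ of finite cost into paths and discard those that visit no reading. The remaining mass is at most $\mathbf 1^\top\rho\le m$, and each step costs at most $\alpha$ per unit mass.

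**Lemma 1.** *Let $X\ge\bar H$ and $\rho\in\Omega$. Then (3) has a unique maximizer. There is a nonnegative combination $q$ of the active columns of $X$ such that*
$$(I-F^\top)\rho=w\odot q.\tag{5}$$
*With $R=\operatorname{diag}(\rho)$, the matrix $L=R-F^\top RF$ is positive definite, and $-L$ is the derivative of $(I-F^\top)\rho-w\odot q$ in $b$.*

*As functions of $\rho$, the vectors $w$ and $q$ are continuous, are $C^1$ outside a closed null set, and are absolutely continuous on segments in $\Omega$. Finally, $\nabla V_X=\lambda$, and $\nabla^2V_X$ is locally integrable.*

*Proof.* See Appendix I. ∎

Let $K_X(\rho)$ be the rank of the active columns of $X$, and put $K=K_{\bar H}$.

**Proposition 1.** *Let $\rho\in\Omega$, and take $w,q$ from Lemma 1 with $X=\bar H$. The value of (1) is $V(\rho)$. A vector $\mu_0\ge0$ is an estimate if and only if $H\mu_0=q$ and every visible state in its support is active.*

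*Proof.* By (2), a feasible $M$ has cost $V(\rho)$ exactly when $M_t=\operatorname{diag}(\mu_t)\mathcal A_t$ for all $t$ and $v_0=1$ on the support of $\mu_0$.

Run the chain $\mathcal A_t$ from any $\mu_0\ge0$ with this support property. The masses of its first visits are $w\odot H\mu_0$, and its next-visit matrix is $F$. Its readings $\rho'$ therefore solve $\rho'=w\odot H\mu_0+F^\top\rho'$. By (5), $\rho'=\rho$ if and only if $H\mu_0=q$. Lemma 1 supplies such a $\mu_0$. ∎

Consequently, the support of an estimate contains at most $K$ states whose columns of $\mathcal O$ are linearly independent. If all visible columns are independent, as under the observability condition of [3], then $Z\le K$. In every case, Carathéodory's theorem gives an estimate supported on at most $K$ states.

### B. Counting the sources

Put $U=(I-F)^{-1}$ and
$$G(\rho,\lambda)=RU+U^\top R-R .$$
This function does not depend on $X$.

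The entry $U_{ef}$ is the probability of visiting $f$ from $e$, after the prior path law is tilted by the exponential of the sum of $\lambda$ over the visited readings. Hence $\partial U_{ef}/\partial\lambda_g$ is a covariance of two indicators. For $e\ne f$, at most one of $U_{ef}$ and $U_{fe}$ is nonzero. It follows that, for $\rho,\rho'\in[0,1]^m$,
$$
\begin{gathered}
0\le G_{ef}\le1,\\
|G_{ef}(\rho,\lambda)-G_{ef}(\rho',\lambda')|\le\|\rho-\rho'\|_\infty+m\|\lambda-\lambda'\|_\infty .
\end{gathered}\tag{6}
$$

The next result is a counterpart of the identity of Meyer and Woodroofe [10], by which the divergence of a Euclidean projection onto a polyhedral cone is the dimension of the face it reaches.

**Theorem 1 (Counting identity).** *For $X\ge\bar H$ and almost every $\rho\in\Omega$,*
$$K_X(\rho)=m-\operatorname{tr}\Big(G\big(\rho,\nabla V_X(\rho)\big)\,\nabla^2V_X(\rho)\Big).$$

*Proof.* Take a point at which $b$ and $q$ are differentiable, with Jacobians $Db$ and $Dq$. Let $W=\operatorname{diag}(w)$. Differentiating (5) and multiplying on the right by $U^\top$ gives
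$$I=L\,Db\,U^\top+W\,Dq\,U^\top.\tag{7}$$
Let $\mathcal E$ be the image under $W$ of the span of the active columns, so that $\dim\mathcal E=K_X$.

Inactive constraints stay inactive nearby, so the range of $W\,Dq$ lies in $\mathcal E$. For an active column $X_i$, the function $X_i^\top w$ has a local maximum at $\rho$. Thus $X_i^\top W\,Db=0$, and the range of $Db$ lies in $\mathcal E^\perp$.

Since $L$ is positive definite, $\mathbb R^m=L\mathcal E^\perp\oplus\mathcal E$. The two terms of (7) are therefore the projections of this decomposition, and the first has trace $m-K_X$. Finally, $Db=U\nabla^2V_X$, and $FU=U-I$ gives
$$U^\top LU=U^\top RU-(U-I)^\top R(U-I)=G.\qquad∎$$

## IV. Sparsity of the Estimate under Noise

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every prior and every set of sensors. If $\rho$ is uniformly distributed on a cube $Q\subset\mathcal R\cap[0,1]^m$ of side $\sigma>0$, then*
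$$\mathbb E\,K(\rho)\le r\!\left(\frac{c\,\sigma^8}{\alpha^4m^{36}}\right)+2 .$$

The center of $Q$ is arbitrary and need not be generated by the prior. By conditioning, the theorem also covers any random data plus independent uniform noise, provided the resulting cubes lie in $\mathcal R\cap[0,1]^m$.

The proof compares $V$ with the value of a low-rank problem. The two functions are uniformly close, and Theorem 1 applies to both with the same $G$. After local averaging, closeness of the values passes to the counts.

*Proof.* Set $\tau=\sigma/(16m^2)$. We will choose $\delta\le\tau/4$ and $\varepsilon$ with $2m^2\varepsilon\le\delta^2$. Write $r=r(\varepsilon)$.

*Step 1: a low-rank problem.* Take $H'$ of rank $r$ from Definition 1, and put $X=H'+\varepsilon a\mathbf 1^\top$. Then
$$\bar H\le X\le\bar H+2\varepsilon a\mathbf 1^\top,\qquad K_X\le r+1.$$
If $\bar H^\top w\le\mathbf 1$, then $a_ew_e\le1$ for every $e$. Hence $w/(1+2m\varepsilon)$ is feasible for $X$. This rescaling does not increase $z$, so it lowers each $\lambda_e$ by at most $2m\varepsilon$. Therefore
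$$V-2m^2\varepsilon\le V_X\le V\quad\text{on }Q.\tag{8}$$

*Step 2: local averaging.* Obtain $Q'$ and $Q''$ from $Q$ by moving every face inward by $\tau$ and $2\tau$, respectively. Let $x$ be uniform on $Q'$. Let $\xi$ be independent of $x$, with a density $\phi$ that is a product of copies of a fixed smooth bump rescaled to $[-\delta/m,\delta/m]$. Then
$$\|\xi\|_1\le\delta,\qquad\int|\partial_e\phi|\lesssim \frac m\delta,\qquad\int|\partial_e\partial_f\phi|\lesssim \frac{m^2}{\delta^2}.$$
On $Q''$, the density of $x+\xi$ is at least that of $\rho$. Also $\mathbb P(\rho\notin Q'')\le1/(4m)$ and $0\le K\le m$. Thus
$$\mathbb EK(\rho)\le\mathbb EK(x+\xi)+\tfrac14.\tag{9}$$

*Step 3: freezing $G$.* Fix $x\in Q'$ and define
$$\Theta=\sum_e\big[V(x+2\delta\mathbf 1_e)+V(x-2\delta\mathbf 1_e)-2V(x)\big],\qquad\omega=\frac{\Theta+\delta^2}{\delta}.$$
Subtract the tangent plane of $V$ at $x$ from both $V$ and $V_X$. On the $\ell^1$ ball of radius $2\delta$ about $x$, both differences take values in $[-\delta^2,\Theta]$. For $V$ this follows by convexity from its values at the vertices, and for $V_X$ it then follows from (8).

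Let $\Phi$ be either $V$ or $V_X$. By convexity,
$$\|\nabla\Phi(x+\xi)-\nabla V(x)\|_\infty\le\omega.\tag{10}$$
Put $G_x=G(x,\nabla V(x))$. By (6) and $\omega\ge\delta$, the entries of $G(x+\xi,\nabla\Phi(x+\xi))-G_x$ have modulus at most $2m\omega$.

Since $\nabla^2\Phi$ is positive semidefinite, $\sum_{e,f}|\partial_e\partial_f\Phi|\le m\,\Delta\Phi$. One integration by parts and (10) give
$$\mathbb E_\xi\,\Delta\Phi(x+\xi)=-\sum_e\int\big(\partial_e\Phi(x+\xi)-\partial_eV(x)\big)\,\partial_e\phi(\xi)\,d\xi\lesssim\frac{m^2\omega}{\delta}.$$
Replacing $G$ by $G_x$ in Theorem 1 therefore changes the $\xi$-average of either count by $O(m^4\omega^2/\delta)$.

For the frozen matrix, two integrations by parts and (8) give
$$\big|\mathbb E_\xi\operatorname{tr}\big(G_x\nabla^2(V_X-V)(x+\xi)\big)\big|\lesssim m^6\varepsilon/\delta^2.$$
Using also $K\le m$, we obtain
$$\mathbb E_\xi K(x+\xi)-(r+1)\lesssim\frac{m^6\varepsilon}{\delta^2}+\min\Big\{m,\frac{m^4\omega^2}{\delta}\Big\}\le\frac{m^6\varepsilon}{\delta^2}+\frac{m^{5/2}\omega}{\sqrt\delta}.\tag{11}$$

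*Step 4: averaging over $x$.* At distance at least $\tau/2$ from the boundary of $Q$, convexity and (4) give $|\partial_eV|\lesssim m^4\alpha/\sigma$. The $e$-th term of $\Theta$ equals
$$\int_{-2\delta}^{2\delta}(2\delta-|u|)\,\partial_e^2V(x+u\mathbf 1_e)\,du .$$
The coordinate $x_e$ ranges over an interval of length at least $\sigma/2$. Integrating in $x_e$ first shows that this term has mean $O(m^4\alpha\delta^2/\sigma^2)$. Hence $\mathbb E\omega\lesssim m^5\alpha\delta/\sigma^2$, and (11) yields
$$\mathbb EK(x+\xi)-(r+1)\lesssim m^6\varepsilon\delta^{-2}+m^{15/2}\alpha\sigma^{-2}\sqrt\delta .$$
Choose $\delta=c_1\sigma^4\alpha^{-2}m^{-15}$ and $\varepsilon=c_2\delta^2m^{-6}$, with small absolute constants $c_1,c_2$. The conditions on $\delta$ and $\varepsilon$ then hold, and the left side is at most $3/4$. Now (9) completes the proof. ∎

## V. Application to Water Networks

### A. Network model

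We use the segment model of [2], [3], in the regime where each time step replaces only part of a segment's volume.

A *pipe* is a sequence of unobserved states, called segments and numbered $0,1,2,\dots$ from the outlet. In step $t$, a particle in the pipe advances with probability $S_t$ and otherwise stays. To advance is to move from segment $j$ to segment $j-1$, or to leave the pipe if $j=0$. The speed $S_t$ may differ from pipe to pipe.

**Assumption 1.** The $n$ states form at most $P$ pipes and at most $P$ other states, which include the sensors. All speeds lie in $[s,1-s]$ for some $s>0$. The support of $A_t$ does not depend on $t$.

The routing at outlets and the transitions from the other states are otherwise arbitrary. Tanks, cycles and sensors in series are allowed. Refining space and time together increases $n$ and $T$ while $P$ and $s$ stay fixed.

For a given pipe, let $p_t(j)$ be the probability of exactly $j$ successes in independent trials with probabilities $S_0,\dots,S_{t-1}$.

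**Lemma 2.** *Let $J\ge0$ be an integer and $\ell\ge\max\{1,\log(J+1)\}$. There is a space of functions on $\{0,\dots,J\}$, of dimension $O_s(\sqrt{(J+1)\ell})$, that approximates every $p_t$ uniformly within $\exp(-\ell)\max_{j\le J}p_t(j)$.*

*Proof.* See Appendix II. ∎

### B. The estimate under refinement

Let $\gamma$ be the smallest positive detection probability.

**Theorem 3.** *Under Assumption 1, let $\rho$ be uniform on a cube of side $\sigma$ in $\mathcal R\cap[0,1]^m$. Then, with a constant depending only on $P$ and $s$,*
$$\mathbb EK(\rho)+\mathbb EZ(\rho)\lesssim\sqrt{n\log\frac{2nT\alpha}{\gamma\sigma}} .$$

*Proof.* Fix a pipe with a visible segment. The earliest possible reading from segment $j$ occurs at time $j+t_0$, where $t_0$ is the graph distance from segment $0$ to the sensors. The visible segments are therefore $0,\dots,J$ for some $J$, and their columns of $H$ are linearly independent. By Proposition 1, every estimate occupies at most $K$ of them. Hence $Z\le PK+P$.

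Conditioning on the step in which a particle first leaves the pipe gives
$$H_{ej}=\sum_tp_t(j)\,g_t(e),$$
where $g_t(e)\ge0$ does not depend on $j$. Replace each $p_t$ by its approximation from Lemma 2. The resulting error in $\bar H_{ej}$ is at most
$$\frac{\exp(-\ell)}{\gamma}\sum_tg_t(e)\sum_{i\le J}p_t(i)=\frac{\exp(-\ell)}{\gamma}\sum_{i\le J}H_{ei}\le\frac{n\exp(-\ell)}{\gamma}\,a_e .$$
For $0<\varepsilon\le1/3$, take $\ell=\log(n/(\gamma\varepsilon))$. Treat every pipe in this way and keep the remaining columns. This gives
$$r(\varepsilon)\lesssim\sqrt{n\log(n/(\gamma\varepsilon))}.$$
Since $m\le2nT$, Theorem 2 proves the claim. ∎

**Remark 1.** Feasibility is automatic if every sensor is fed by a pipe and discharges into a pipe or an absorbing exit. A particle can then wait upstream, visit one prescribed reading, and wait downstream. Thus $\mathcal R$ is the whole nonnegative orthant.

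**Remark 2.** If $T\ge2(n/s+P)$, then $\gamma\ge\frac12\exp(-2P\alpha)$. Indeed, a shortest route to a sensor involves at most $2P$ routing decisions, and a particle forced along it arrives in expected time at most $n/s+P$.

If in addition $T$, $\exp(\alpha)$ and $1/\sigma$ grow at most polynomially in $n$, then
$$\mathbb EZ/n=O\big(\sqrt{(\log n)/n}\big).$$
This fraction still tends to zero for noise as small as $\sigma=\exp(-o(n))$. If the contaminant occupies a number of visible segments proportional to $n$, the bridge therefore reports almost all of them as clean.

## VI. Sharp Results for a Single Pipe

### A. Setup

Consider a pipe with segments $0,\dots,n-1$ and speed $1/2$. It feeds a sensor that empties in one step into an absorbing exit. In this section $n$ counts only the segments, and $T=2n$.

The true source $\mu^\circ$ is arbitrary subject to $1/4\le\mu_i^\circ\le1/2$ on the segments and the sensor. We observe $\rho=\rho^\circ+\xi$, where $\rho^\circ=\mathcal O\mu^\circ$ and the $\xi_e$ are independent and uniform on $[-\sigma/2,\sigma/2]$. The visible columns are independent, so the estimate $\mu_0$ is unique on the visible states.

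Put
$$\ell=\log(n/\sigma),\qquad h=\sqrt{2n/\ell},\qquad\mathcal X=\mathbb Z\cap[n/4,n/2].$$
Let $\operatorname{Poi}_x$ be the Poisson law with mean $x$, and let $\operatorname{sinc}u=(\sin u)/u$. For $x\in\mathcal X$, define on the segments
$$f_x(j)=\operatorname{Poi}_x(j)\,\operatorname{sinc}^2\!\Big(\frac{j-x}{2h}\Big),\qquad\psi_x=\frac{f_x}{\sum_jf_x(j)} .$$
Thus $\psi_x^\top\mu$ is an average of $\mu$ over about $h$ segments around $x$.

### B. Number of sources and local averages

**Theorem 4.** *For all sufficiently large $n$ and all $\exp(-n)\le\sigma\le1/16$,*
$$\mathbb EZ\asymp\sqrt{n\log(n/\sigma)}\tag{12}$$
*and*
$$\mathbb E\,\frac1n\sum_{x\in\mathcal X}\big|\psi_x^\top(\mu_0-\mu^\circ)\big|\lesssim(\sigma/n)^{1/10}.\tag{13}$$
*Moreover, $Z\gtrsim\sqrt{n\log(n/\sigma)}$ with probability $1-O((\sigma/n)^{1/10})$.*

*Proof.* Here $N=0$, $\mathcal O=H$, $m=2n+1$ and $H_{t+1,j}=p_t(j)/2$. Symmetry of the binomial law gives $\gamma\ge1/2$, and $\sum_{j<n}p_t(j)\ge1/2$ for $t<2n$. Hence $1/32\le\rho_e\le1$. We may take $\alpha=1$, and $1\le h\le\sqrt n$.

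Theorem 3 and Remark 1 give $\mathbb EK\lesssim\sqrt{n\ell}$ and the upper bound in (12). We use this upper bound to prove the remaining claims.

*Step 1: accuracy of the fit.* Equation (5) reads $\rho=w\odot q$, with $q=H\mu_0$. Complementary slackness gives $\mathbf 1^\top q=w^\top q=\mathbf 1^\top\rho$. Dual feasibility gives $w^\top\rho^\circ\le\mathbf 1^\top\rho^\circ$. Therefore
$$\sum_e\rho_e\log\frac{\rho_e^\circ}{q_e}\le w^\top\rho^\circ-\mathbf 1^\top\rho\le\mathbf 1^\top\rho^\circ-\mathbf 1^\top q,$$
which rearranges to
$$\mathcal D(\rho^\circ|q)\le\sum_e\xi_e\log(q_e/\rho_e^\circ).$$

In (7) we now have $U=I$ and $L=R$. So $R^{-1/2}(W\,Dq)R^{1/2}$ is an orthogonal projection of rank $K$. Its diagonal entries $\rho_e\,\partial_e\log q_e$ are nonnegative and sum to $K$. Integrating by parts, as in Stein's identity [11], gives
$$\mathbb E\,\mathcal D(\rho^\circ|q)\le\sum_e\mathbb E\Big[\Big(\frac{\sigma^2}8-\frac{\xi_e^2}2\Big)\partial_e\log q_e\Big]\le4\sigma^2\,\mathbb EK .$$
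We have $\mathcal D(\rho^\circ|q)\ge\sum_e(\sqrt{q_e}-\sqrt{\rho_e^\circ})^2$. The Cauchy–Schwarz inequality then gives $\|q-\rho^\circ\|_1^2\le4m\,\mathcal D(\rho^\circ|q)$, and so
$$\mathbb E\|q-\rho^\circ\|_1\lesssim\sigma n^{3/4}\ell^{1/4}\le n\ell^{1/4}\exp(-\ell/4).\tag{14}$$

*Step 2: local averages.* Let $\nu=\mu_0-\mu^\circ$ on the segments. The visible mass of $\mu_0$ is at most $\mathbf 1^\top q/\gamma\le2m$, so $\|\nu\|_1\lesssim n$.

Extend $p_t(j)=\binom tj2^{-t}$ to all $t\ge0$. For complex $y$,
$$\sum_t\frac{(2y)^t}{t!}\,p_t(j)=\exp(y)\,\frac{y^j}{j!}.$$
Taking $y=x\exp(\mathrm i\theta)$ gives
$$\operatorname{Poi}_x(j)\exp(\mathrm i\theta j)=\sum_tc_t\,p_t(j),\qquad|c_t|=\exp\big(x(1-\cos\theta)\big)\operatorname{Poi}_{2x}(t).$$
If $|\theta|\le1/h$ and $x\le n/2$, the exponential factor is at most $\exp(\ell/8)$. Also,
$$\operatorname{sinc}^2(u/2)=\int_{-1}^1(1-|\beta|)\exp(\mathrm i\beta u)\,d\beta .$$
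Averaging over $\theta=\beta/h$ therefore yields
$$|f_x^\top\nu|\le\exp(\ell/8)\sum_t\operatorname{Poi}_{2x}(t)\,|p_t^\top\nu| .$$

For $t<2n$ we have $p_t^\top\nu=2(q-\rho^\circ)_{t+1}$. By the Poisson tail bound, the terms with $t\ge2n$ contribute $O(n\exp(-n/3))$ to the sum. Furthermore $\sum_x\operatorname{Poi}_{2x}(t)\le3/2$, because this function of $x$ is unimodal, is at most $1$, and has integral $1/2$. Summing over $x$, and using (14) and $\ell\le n+\log n$, we obtain
$$\mathbb E\sum_{x\in\mathcal X}|f_x^\top\nu|\lesssim n\ell^{1/4}\exp(-\ell/8).$$

By Stirling's formula, $\operatorname{Poi}_x(j)\lesssim n^{-1/2}$ for all $j$, with a matching lower bound when $|j-x|\le\sqrt n$. Hence
$$\sum_jf_x(j)\gtrsim \frac h{\sqrt n}\asymp\ell^{-1/2},\qquad\psi_x(j)\lesssim\frac{h}{(j-x)^2}\quad(j\ne x).\tag{15}$$
Since $\ell^{3/4}\exp(-\ell/8)\lesssim\exp(-\ell/10)$, this proves (13).

*Step 3: the lower bound.* Let $\mathcal B$ be the set of $x\in\mathcal X$ at distance more than $c_3h$ from every occupied segment, where $c_3\ge1$. By (15),
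$$\sum_{x\in\mathcal B}\psi_x^\top\mu_0\lesssim n/c_3 .$$
Fix $c_3$ so that this sum is at most $n/64$. By (13) and Markov's inequality, $\sum_x|\psi_x^\top\nu|\le n/64$ with probability $1-O((\sigma/n)^{1/10})$.

On that event, $\psi_x^\top\mu^\circ\ge1/4$ forces $|\mathcal B|\le n/8$. At least $n/8-1$ positions then lie within $c_3h$ of an occupied segment, so
$$Z\ge\frac{n/8-1}{2c_3h+1}\gtrsim\sqrt{n\ell}.\qquad∎$$

### C. Discussion

The effect of refinement depends on the scale at which the estimate is read. Segment by segment, the estimate in Theorem 4 is inconsistent whenever $\sigma=\exp(-o(n))$, because it is zero on almost all of a fully contaminated pipe. This happens even though the prior is exact and the estimate is unique. Its averages over $h$ segments are nevertheless accurate in the sense of (13), and $h/n\to0$. In this weaker sense, the example supports the suggestion in [3] that refinement helps.

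The results concern exact optimizers of (1), and require a noise component that is independent across readings. The constants are not optimized and give no numerical prediction for the laboratory networks of [3], which have about sixty states. Model error may also contribute to the localization seen there.

## VII. Conclusion

Under noise, the number of independent sources reported by the Schrödinger bridge is bounded by a numerical rank that can be defined from the prior and the sensor positions alone. In a refined water network the bound has order $\sqrt{n\log n}$, and this order is attained. A zero in the estimate is therefore not evidence that a segment is clean. It remains open to construct smoothing kernels like $\psi_x$ for general networks, and to count the sources for noise-free data generated by plug flow.

## Appendix I: Proof of Lemma 1

*Existence.* The function $V_X$ is finite near $\rho$. Every feasible $\lambda$ satisfies $(\rho\pm\delta\mathbf 1_e)^\top\lambda\le V_X(\rho\pm\delta\mathbf 1_e)<\infty$ for small $\delta>0$. The feasible superlevel sets of $\rho^\top\lambda$ are therefore compact, locally uniformly in $\rho$. So the maximizers form a nonempty compact set.

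In the variable $b$, problem (3) is convex, and it is strictly feasible for small $w$. Hence there are multipliers $y\ge0$ supported on the active constraints. With $q=Xy$, stationarity of the Lagrangian is (5).

*Uniqueness.* The Hessian of the Lagrangian in $b$ is
$$-\operatorname{diag}(w\odot q+F^\top\rho)+F^\top RF,$$
which equals $-L$ by (5). Thus
$$v^\top Lv=\sum_fw_fq_fv_f^2+\sum_e\rho_e\operatorname{Var}_e(v).$$
Here $\operatorname{Var}_e(v)$ is the variance of a variable equal to $v_f$ with probability $F_{ef}$, and to $0$ with probability $\zeta_e/z_e$.

Suppose that $v^\top Lv=0$ with $v\ne0$, and let $B$ be the support of $v$. Then $q=0$ on $B$. Since $\rho>0$, every variance vanishes. So for each $e$, either no successor of $e$ lies in $B$, or all successors do and $\zeta_e=0$. Consequently,
$$\lambda(b-u\mathbf 1_B)=\lambda(b)-u(I-F)\mathbf 1_B\qquad(u\ge0).$$
These points are feasible. They all have the same objective value, because $\rho^\top(I-F)\mathbf 1_B=(w\odot q)^\top\mathbf 1_B=0$. This contradicts compactness.

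Hence $L$ is positive definite, and the concave Lagrangian has a unique maximizer. Every maximizer of (3) maximizes the Lagrangian, which proves uniqueness.

*Regularity.* Uniqueness and local boundedness make $\lambda$ continuous in $\rho$. Since $\lambda$ is a subgradient of $V_X$, it is the gradient. Then $w$ is continuous, and so is $q$ by (5).

The optimality conditions are sufficient and, after clearing positive denominators, polynomial in $(\rho,w,y)$. By the Tarski–Seidenberg theorem, $w$ and $q$ are semialgebraic in $\rho$. A semialgebraic function is $C^1$ outside a closed null set, and on a segment it has finitely many monotone $C^1$ pieces [12]. With continuity, this gives absolute continuity on segments, also for $\lambda$.

Finally, the diagonal entries of $\nabla^2V_X$ are nonnegative and locally integrable, by integration along coordinate lines. Positive semidefiniteness bounds the other entries by these. ∎

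## Appendix II: Proof of Lemma 2

If $J\le2\ell$, take all functions. Otherwise, cut $[\ell,J-\ell]$ at the points $i^2\ell$ and $J-2^i\ell$, for integers $i\ge1$. This produces $O(\sqrt{J/\ell})$ blocks $[x,x']$, each satisfying
$$x'-x\le\min\{3\sqrt{x\ell},\ J-x'\}.\tag{16}$$
Consider the functions that are arbitrary outside $[\ell,J-\ell]$ and are polynomials of degree at most $c_s\ell$ on each block, with shared endpoints assigned to one block. This space has the required dimension. We show that it suffices when $c_s$ is large enough.

Fix $t$. Choose the least $\theta\ge0$ for which the law $\tilde p(j)\propto\exp(-\theta j)p_t(j)$ has mean at most $J$. Then, for some $\kappa>0$,
$$p_t(j)=\kappa\exp(-\theta(J-j))\,\tilde p(j).$$
The law $\tilde p$ again counts successes in independent trials, with probabilities at most $1-s$.

Markov's inequality gives $\max_{j\le J}\tilde p(j)\ge(J+1)^{-2}$. If $\theta>0$, the mean of $\tilde p$ is $J$, and an integer mean of a sum of independent Bernoulli variables is also its mode [13]. In both cases,
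$$\max_{j\le J}p_t(j)\ge\kappa\exp(-2\ell).\tag{17}$$

Fix a block. If $t<x$ or $\theta(J-x')\ge4\ell$, the zero polynomial approximates $p_t$ on it within $\kappa\exp(-4\ell)$.

Otherwise, $\tilde p$ has mean at least $sx$ and variance at least $s^2x$. Its characteristic function satisfies
$$|\chi(\beta)|\le\exp\big(-s^2x(1-\cos\beta)\big)\le\exp(-2s^2x\beta^2/\pi^2),\qquad|\beta|\le\pi .$$
By Fourier inversion,
$$\frac{p_t(j)}\kappa=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\beta)\exp\big(-\theta(J-j)-\mathrm i\beta j\big)\,d\beta .$$
Discarding the range $|\beta|>(\pi/s)\sqrt{2\ell/x}$ costs at most $\exp(-4\ell)$.

On the remaining range, the integrand is $\exp((\theta-\mathrm i\beta)(j-x'))$ times a factor of modulus at most one that does not depend on $j$. By (16), the exponent has modulus $O_s(\ell)$ on the block. Its Taylor polynomial of degree $\lfloor c_s\ell\rfloor$ therefore has error at most $\exp(-4\ell)$.

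Integrating and taking real parts approximates $p_t$ within $2\kappa\exp(-4\ell)$. By (17) and $\ell\ge1$, this is at most $\exp(-\ell)\max_{j\le J}p_t(j)$. ∎
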